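# Necessary and sufficient control conditions for general iterative methods for systems of variational inequalities with variable coupling parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the implicit and explicit methods of Wang, Guan, Ceng and Hu for a general system of variational inequalities in a Hilbert space, constrained by generalized mixed equilibrium problems and by the fixed points of a continuous pseudocontraction. These methods replace the coupling constants $\lambda,\nu$ of the system by variable parameters. This moves the solution set, and we show that the published convergence theorems fail as stated. Assuming that all resolvent parameters are bounded away from zero, we determine exactly which control sequences make the explicit method converge strongly to the prescribed solution for every admissible problem. Admissible problems may have a nonlinear selection operator and, in steps with no forward part, unbounded resolvent parameters. The criterion requires no bounded variation and covers arbitrarily oscillating controls. For step sizes $\beta_n$, it allows a common relative error $o(\sqrt{\beta_n})$ in the two coupling parameters, whereas an error of constant sign in their ratio must be $o(\beta_n)$ on average. We also obtain the exact criterion for the implicit method with vanishing step size.

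**MSC:** 47J20; 47H05; 47H09; 47J25; 49J40

**Keywords:** General iterative method; General system of variational inequalities; Generalized mixed equilibrium problem; Continuous pseudocontractive mapping; Necessary and sufficient condition

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $F:C\to H$ is monotone if
$$\langle Fx-Fy,x-y\rangle\ge0,\quad\forall x,y\in C.$$
It is $c$-strongly monotone if the left side is at least $c\|x-y\|^2$, and $c$-inverse-strongly monotone if it is at least $c\|Fx-Fy\|^2$. In the latter definition we allow $c=\infty$, which means that $F$ is constant. A mapping $T$ is pseudocontractive if $I-T$ is monotone.

Following work of Ceng, Wang and Yao [1], Jung [2] considered the general system of variational inequalities (GSVI) which asks for $(x^*,y^*)\in C\times C$ with
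$$\begin{cases}\langle\lambda F_1x^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\nu F_2y^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$
Here $F_1,F_2$ are continuous and monotone, and $\lambda,\nu>0$. In terms of the resolvents recalled in Section 2, (1.1) says that $y^*=F_{2,\nu}x^*$ and $x^*=F_{1,\lambda}y^*$. The first components of its solutions therefore form the fixed point set $\operatorname{Fix}(R)$ of $R=F_{1,\lambda}F_{2,\nu}$.

The generalized mixed equilibrium problem, with solution set $\operatorname{GMEP}(\Theta,\varphi,B)$, asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.$$
In 2018, Wang, Guan, Ceng and Hu [3] added $N$ such constraints to Jung's method and replaced $R$ by $R_n=F_{1,\lambda_n}F_{2,\nu_n}$. Their explicit scheme is
$$\begin{cases}w_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)T_{r_n}\Delta_n^NR_nx_n,\\ x_{n+1}=P_C[(I-\beta_nA)T_{r_n}\Delta_n^NR_nx_n+\beta_nw_n],\end{cases}\tag{1.2}$$
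with the notation of Section 3. Their main theorem [3, Theorem 3.3] asserts strong convergence when $\alpha_n,\beta_n\to0$, $\sum\beta_n=\infty$, $\lambda_n\to\lambda$ and $\nu_n\to\nu$, under conditions of bounded variation type on all the parameter sequences. The proof uses the identity $\operatorname{Fix}(R_n)=\operatorname{Fix}(R)$. This identity is false in general, and under the hypotheses of that theorem the iterates can be unbounded (Example 4.1).

For operators that have the target set as common fixed points, much is known. Variation conditions can be removed for strongly quasi-nonexpansive sequences; see Maingé [4] and Aoyama and Kohsaka [5]. Aoyama and Kimura [6] transfer convergence from Halpern-type methods to hybrid steepest descent. Very recently, Sulaver [7] found sharp thresholds for vanishing resolvent parameters. The results on common fixed points reach (1.2) if one treats $R_nx_n-Rx_n$ as an error. The usual error criteria [8, 9] then require $|\lambda_n-\lambda|+|\nu_n-\nu|$ to be summable or $o(\beta_n)$.

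For fixed point sets that depend on a parameter, Atenas, Bauschke, Dao and Tam [10] prove weak convergence after inserting a bijection between consecutive fixed point sets. Such a bijection need not exist here, since $\operatorname{Fix}(R_n)$ may be empty. In stochastic approximation, cancellation between errors is described by the Kushner–Clark condition [11], which is necessary and sufficient under suitable assumptions [12].

In this paper we characterize the sequences $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n,\nu_n$, the last two bounded away from zero, for which (1.2) converges to the prescribed solution of every problem that is admissible in the sense of Section 3 (Theorems 3.2 and 3.3). The characterization consists of the usual step-size condition, a quadratic condition on $\lambda_n-\lambda$ and $\nu_n-\nu$ together with an averaged condition on $\alpha_n$, and two conditions on $\lambda_n/\lambda-\nu_n/\nu$. One of the last two is of Kushner–Clark type. The other excludes a resonance with the constraints and does not follow from the rest. Theorem 3.1 gives the corresponding characterization for the implicit scheme.

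## 2 Preliminaries and lemmas

We use the standard conditions on a bifunction $\Theta:C\times C\to\mathbf R$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([13]) *Under* (A1)–(A4), *for $r>0$ and $x\in H$ there is exactly one $z=T_r^\Theta x\in C$ such that*
$$\Theta(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_r^\Theta$ is firmly nonexpansive.*

If $\varphi:C\to\mathbf R$ is convex and lower semicontinuous, then $\Theta(x,y)+\varphi(y)-\varphi(x)$ again satisfies (A1)–(A4). We write $T_r^{(\Theta,\varphi)}$ for its resolvent. The conditions also hold for $\langle Fx,y-x\rangle$ when $F$ is continuous and monotone. The choices $F=F_1,F_2,I-T$ give the resolvents $F_{1,r},F_{2,r},T_r$ used in [2, 3]. When $T(C)\subset C$, testing with $y=Tx$ shows that $\operatorname{Fix}(T_r)=\operatorname{Fix}(T)$.

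Let $z=T^\Theta_rx$ and $z'=T^\Theta_{r'}x'$. Adding the two defining inequalities and using (A2), we get
$$\Big\langle\frac{x-z}{r}-\frac{x'-z'}{r'},z-z'\Big\rangle\ge0.\tag{2.1}$$
For $x'=x$ this reads $\|z-z'\|^2\le(r'/r-1)\langle x-z,z-z'\rangle$. Hence
$$\|T^\Theta_{r'}x-T^\Theta_rx\|\le|1-r'/r|\,\|x-T^\Theta_rx\|.\tag{2.2}$$

The next two lemmas are standard.

**Lemma 2.2** *Let $B$ be $\mu_0$-inverse-strongly monotone, $0<r<2\mu_0$, and $U_r=T_r^{(\Theta,\varphi)}(I-rB)$. Then $U_r$ is nonexpansive and $\operatorname{Fix}(U_r)=\operatorname{GMEP}(\Theta,\varphi,B)$. For $x\in C$, $p\in\operatorname{Fix}(U_r)$ and $0<c\le r$,*
$$\|U_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\mu_0}\Big)\|x-U_rx\|^2,\qquad\|x-U_cx\|\le2\|x-U_rx\|.$$

*Proof* The mapping $I-rB$ is nonexpansive, and the fixed points are read off from the definition. Put $u=r(Bx-Bp)$ and $w=x-U_rx$. Firm nonexpansiveness gives
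$$\|U_rx-p\|^2\le\|x-p\|^2-\|w\|^2+2\langle u,w\rangle-2\langle u,x-p\rangle.$$
The last two terms vanish if $\mu_0=\infty$. Otherwise their sum is at most $2\|u\|\|w\|-\frac{2\mu_0}{r}\|u\|^2\le\frac r{2\mu_0}\|w\|^2$. For the second inequality, fix $x$ and apply (2.2) to the bifunction $(z,y)\mapsto\Theta(z,y)+\varphi(y)-\varphi(z)+\langle Bx,y-z\rangle$. □

The lemma applies in particular to $T_r$, with $B=0$ and $\mu_0=\infty$.

**Lemma 2.3** (Demiclosedness principle [14]) *If $U:C\to C$ is nonexpansive, $z_j\in C$, $z_j\rightharpoonup z$ and $z_j-Uz_j\to0$, then $Uz=z$.*

For an interval of integers $J=\{n,\dots,m\}$ and real numbers $y_k$, put
$$|y|_J=\max_{k\in J}|y_k|,\qquad[y]_J=\Big(y_n^2+\sum_{k=n}^{m-1}(y_{k+1}-y_k)^2+y_m^2\Big)^{1/2}.$$
An *$(\varepsilon,K)$-decomposition* of a real sequence $\{d_k\}$ on $J$ is a representation
$$d_k=h_{k+1}-h_k+u_k\quad(k\in J),\qquad\sum_{k=n}^{m+1}h_k^2\le\varepsilon^2,\qquad\sum_{k\in J}|u_k|\le K.\tag{2.3}$$
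It restricts to an $(\varepsilon,K)$-decomposition on every subinterval.

**Lemma 2.4** *An $(\varepsilon,K)$-decomposition on $J$ exists if and only if*
$$\sum_{k\in J}d_ky_k\le\varepsilon[y]_J+K|y|_J,\quad\forall y\in\mathbf R^J.$$

*Proof* The vectors of the form (2.3) make up a compact convex subset of $\mathbf R^J$. Summation by parts shows that its support function is $\varepsilon[y]_J+K|y|_J$. The separation theorem gives the claim. □

**Lemma 2.5** *Let $\delta>0$, let $s_k,\beta_k,\omega_k,Z\ge0$, and suppose that $\sum_{k=n}^m\beta_k\ge1$ and*
$$s_{k+1}\le(1-2\delta\beta_k)s_k-\omega_k+\zeta_k,\quad n\le k\le m.$$
*If $\sum_{k\in J}\zeta_k\le Z$ for all intervals $J\subset\{n,\dots,m\}$, then*
$$\max_{n\le k\le m+1}s_k\le s_n+Z,\qquad\sum_{k=n}^m\omega_k\le s_n+Z,\qquad s_{m+1}\le\frac{s_n}{1+2\delta}+Z.$$

*Proof* For $n\le j<l\le m+1$, summation gives
$$s_l+\sum_{k=j}^{l-1}(2\delta\beta_ks_k+\omega_k)\le s_j+Z.$$
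This proves the first two claims and shows that $s_j\ge s_{m+1}-Z$. Hence $\sum_{k=n}^m\beta_ks_k\ge\min_ks_k\ge s_{m+1}-Z$. Insert this in the case $j=n$, $l=m+1$. □

The last lemma will be used for necessity. We regard $\mathbf C$ as a real Euclidean plane.

**Lemma 2.6** *For $\omega>0$ there are continuous monotone mappings $L_\omega^\pm:\mathbf C\to\mathbf C$ that vanish on $\{|\zeta|\le\omega\}$ and satisfy $|L^\pm_\omega\zeta|\le|\zeta|$ and $|L_\omega^\pm\zeta\mp\mathrm i\zeta|\le\omega$.*

*Proof* Put $u=\sqrt{\max\{|\zeta|^2-\omega^2,0\}}$, $\xi=\zeta/(\omega\mp\mathrm iu)$ and $L_\omega^\pm\zeta=u\xi$. Then $|\xi|\le1$, with equality if $u>0$. Thus $\xi$ is a subgradient of $|\cdot|$ at $L^\pm_\omega\zeta$, and
$$\zeta=\omega\xi\mp\mathrm iL_\omega^\pm\zeta.$$
Monotonicity follows because the subdifferential is monotone and multiplication by $\mathrm i$ is skew. The other properties are immediate from these formulas. □

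## 3 Main results

Fix $\lambda,\nu>0$. An *admissible problem* consists of $H$, $C$, an integer $N\ge1$, and the following data:

- continuous monotone mappings $F_1,F_2:C\to H$ and a continuous pseudocontraction $T:C\to C$;
- for $1\le i\le N$, a bifunction $\Theta_i$ satisfying (A1)–(A4), a convex lower semicontinuous $\varphi_i:C\to\mathbf R$, and a $\mu_i$-inverse-strongly monotone $B_i:C\to H$, where $0<\mu_i\le\infty$;
- a Lipschitzian, $\bar\gamma$-strongly monotone $A:C\to H$ with $\bar\gamma>1$, Lipschitzian mappings $V,G:C\to H$, and constants $\gamma,\mu\ge0$;
- resolvent parameters with $\inf_nr_n>0$, $\inf_nr_{i,n}>0$ and $\sup_nr_{i,n}/\mu_i<2$.

We require that
$$\Omega:=\bigcap_{i=1}^N\operatorname{GMEP}(\Theta_i,\varphi_i,B_i)\cap\operatorname{Fix}(R)\cap\operatorname{Fix}(T)\ne\emptyset.$$
Put $D=A-I$ and $\delta=\bar\gamma-1$. The set $\Omega$ is closed and convex, and $D$ is Lipschitzian and $\delta$-strongly monotone. Hence exactly one $\widetilde x\in\Omega$ satisfies
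$$\langle(A-I)\widetilde x,p-\widetilde x\rangle\ge0,\quad\forall p\in\Omega.\tag{3.1}$$

The *controls* are sequences $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n,\nu_n$. We always assume that $\inf_n\lambda_n>0$ and $\inf_n\nu_n>0$, and we write
$$a_n=\frac{\lambda_n}\lambda-1,\qquad b_n=\frac{\nu_n}\nu-1,\qquad d_n=a_n-b_n.$$
Let $\Delta_n^0=I$, $\Delta_n^i=T_{r_{i,n}}^{(\Theta_i,\varphi_i)}(I-r_{i,n}B_i)\Delta_n^{i-1}$, $S_n=T_{r_n}\Delta_n^NR_n$, and
$$Q_nx=P_C\big[S_nx-\beta_nDS_nx+\alpha_n\beta_n(\gamma Vx-\mu GS_nx)\big].$$
The explicit scheme (1.2) is $x_{n+1}=Q_nx_n$, with $x_1\in C$.

For the implicit scheme, all parameters are indexed by $t\in(0,1)$ and obey the same bounds, and $(\alpha_n,\beta_n)$ is replaced by $(t,\theta_t)$. We assume that $0<\theta_t\le1$ and $\theta_t\to0$ as $t\to0$. The scheme is
$$x_t=Q_tx_t.\tag{3.2}$$
If $L$ is a Lipschitz constant of $D$, then $Q_t$ has Lipschitz constant at most $(1-2\delta\theta_t+L^2\theta_t^2)^{1/2}+O(t\theta_t)$. This is less than $1$ for small $t$, so $x_t$ is well defined for such $t$.

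The next three auxiliary results are stated for the index $n$. They hold, with the same proofs, for $t\to0$. The letter $K$ denotes constants that are independent of the index and may change from line to line. Put
$$\sigma_n(x)=\|x-R_nx\|+\sum_{i=1}^N\|\Delta_n^{i-1}R_nx-\Delta_n^iR_nx\|+\|\Delta_n^NR_nx-S_nx\|,$$
$$\chi_n=\beta_n^2+\alpha_n\beta_n+a_n^2+b_n^2.$$

For $p\in\Omega$, let $g_p=p-F_{2,\nu}p$. This is the gap vector from the theory of two alternating resolvents [15]. The following estimate shows that, to first order, a change of the coupling parameters acts only through $d_ng_p$.

**Proposition 3.1** *For $p\in\Omega$ there are $\kappa,K>0$ such that, whenever $|a_n|,|b_n|\le1$ and $x\in C$,*
$$\|Q_nx-p\|^2\le(1-2\delta\beta_n)\|x-p\|^2-\kappa\sigma_n(x)^2+2\langle d_ng_p-\beta_nDp,x-p\rangle+K\chi_n(1+\|x-p\|^2),\tag{3.3}$$
$$\|Q_nx-x\|\le\sigma_n(x)+K\beta_n(1+\|x-p\|).\tag{3.4}$$

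*Proof* We drop the index from the scalars and write $g=g_p$, $\sigma=\sigma_n(x)$. Let $q=F_{2,\nu}p$, $y=F_{2,\nu_n}x$ and $z=F_{1,\lambda_n}y$, and put
$$w_2=(x-p)-(y-q),\qquad w_1=(y-q)-(z-p).$$
Since $p=F_{1,\lambda}q$, two applications of (2.1) give
$$\langle w_2-bg,y-q\rangle\ge0,\qquad\langle w_1+ag,z-p\rangle\ge0.$$
Expanding $\|x-p\|^2$ and $\|y-q\|^2$, we obtain
$$\begin{aligned}\|z-p\|^2&\le\|x-p\|^2-\|w_1\|^2-\|w_2\|^2+2a\langle g,z-p\rangle-2b\langle g,y-q\rangle\\&=\|x-p\|^2-\|w_1\|^2-\|w_2\|^2+2d\langle g,x-p\rangle-2a\langle g,w_1\rangle-2d\langle g,w_2\rangle.\end{aligned}$$
The last two terms sum to at most $\frac12(\|w_1\|^2+\|w_2\|^2)+2(a^2+d^2)\|g\|^2$. As $w_1+w_2=x-z$, it follows that
$$\|R_nx-p\|^2\le\|x-p\|^2-\tfrac14\|x-R_nx\|^2+2d\langle g,x-p\rangle+2(a^2+d^2)\|g\|^2.\tag{3.5}$$

Let $v=S_nx$. Apply Lemma 2.2 to the remaining $N+1$ factors of $S_n$ and use the Cauchy–Schwarz inequality. For some $\kappa>0$ independent of $n$, this gives
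$$\|v-p\|^2\le\|x-p\|^2-2\kappa\sigma^2+2d\langle g,x-p\rangle+K(a^2+b^2).\tag{3.6}$$

Put $\ell=1+\|x-p\|$. By (3.6) and the Lipschitz conditions, the vectors $v-p$, $Dx$, $Dv$ and $\gamma Vx-\mu Gv$ have norm at most $K\ell$. Since $v\in C$ and $\|v-x\|\le\sigma$, inequality (3.4) follows. Moreover,
$$\|Q_nx-p\|^2\le\|v-p\|^2-2\beta\langle Dv,v-p\rangle+K(\alpha\beta+\beta^2)\ell^2,$$
$$\langle Dv,v-p\rangle\ge\langle Dx,x-p\rangle-K\ell\sigma\ge\delta\|x-p\|^2+\langle Dp,x-p\rangle-K\ell\sigma.$$
Combining these with (3.6) and $2K\beta\ell\sigma\le\kappa\sigma^2+K^2\beta^2\ell^2/\kappa$ proves (3.3). □

**Proposition 3.2** *Suppose that $a_n,b_n\to0$. If $n_j\to\infty$, $z_j\in C$, $z_j\rightharpoonup z$ and $\sigma_{n_j}(z_j)\to0$, then $z\in\Omega$.*

*Proof* By (2.2),
$$\|R_nx-Rx\|\le|b_n|\|x-F_{2,\nu}x\|+|a_n|\|F_{2,\nu}x-Rx\|.$$
Hence $z_j-Rz_j\to0$, and $Rz=z$ by Lemma 2.3.

For $1\le i\le N$, the points $z_j'=\Delta_{n_j}^{i-1}R_{n_j}z_j$ also converge weakly to $z$. With $c=\inf_nr_{i,n}$, Lemma 2.2 gives
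$$\|z_j'-T_c^{(\Theta_i,\varphi_i)}(I-cB_i)z_j'\|\le2\sigma_{n_j}(z_j)\to0.$$
Thus $z\in\operatorname{GMEP}(\Theta_i,\varphi_i,B_i)$ by Lemma 2.3. The same argument for the last factor gives $Tz=z$. □

For necessity we use *test problems*. Unless otherwise specified, their data are
$$A=\tfrac32I,\quad G=T=I,\quad\gamma=1,\quad\mu=\tfrac14,\quad N=1,\quad r_n=r_{1,n}=1,$$
and $V,F_1,F_2,\Theta_1,\varphi_1,B_1$ are zero. The set $C$ will always be a cone. Then $\widetilde x=P_\Omega0$ and
$$Q_n=(1-\tau_n)S_n,\qquad\tau_n=\Big(\frac12+\frac{\alpha_n}4\Big)\beta_n\le\frac34,\qquad\frac{\tau_n}{1-\tau_n}\le3\beta_n.\tag{3.7}$$

**(T1)** Take $C=H=\mathbf R$, $F_1\equiv-1/\lambda$ and $F_2\equiv1/\nu$. Then $S_nx=R_nx=x+d_n$, $\Omega=\mathbf R$ and $\widetilde x=0$.

In the next two problems, $H=\mathbf R^2$, $C=\mathbf R\times[0,\infty)$, $e=(1,0)$ and $\varphi_1(y,s)=|y|$. We use the function $f(y,s)=y^2/(2+2s)$, which is smooth and convex for $s>-1$.

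**(T2)** Take $\lambda F_1x=-e$ and $\nu F_2x=e+\nabla f(x+e)$. Put $(\rho_n,c_n,c_n')=(1+b_n,-b_n,a_n)$.

**(T3)** Take $\lambda F_1x=-e+\nabla f(x)$ and $\nu F_2x=e$. Put $(\rho_n,c_n,c_n')=(1+a_n,d_n,0)$.

**Lemma 3.1** *In* (T2) *and* (T3) *we have $\widetilde x=0$. Suppose that $x_n=(y_n,s_n)\in C$ tends to $0$.*

(i) *In* (T2), *if $d_n\to0$ and $Q_nx_n\to0$, then $a_n,b_n\to0$.*

(ii) *In either problem, if $a_n,b_n\to0$, then for large $n$ we have $S_nx_n=(0,s_n')$ with $s_n'\ge s_n+(y_n+c_n)^2/9$.*

*Proof* Let $E_\rho$ be the resolvent of $\nabla f$ on $C$ with parameter $\rho$. Then $(y',s')=E_\rho(y,s)$ is determined by
$$y'=\frac{(1+s')y}{1+s'+\rho},\qquad s'=s+\frac{\rho y^2}{2(1+s'+\rho)^2}.\tag{3.8}$$
Indeed, the second equation has a solution $s'\ge s$, and the resulting point of $C$ satisfies $(I+\rho\nabla f)(y',s')=(y,s)$.

In both problems, substitution gives $R_nx=E_{\rho_n}(x+c_ne)+c_n'e$. In particular $R=E_1$, so $\Omega=\{0\}\times[0,\infty)$ and $\widetilde x=0$. The resolvent of $\varphi_1$ preserves the second coordinate, and it sends the first to $0$ if that coordinate lies in $[-1,1]$.

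In (i), the second coordinate $s_n'$ of $S_nx_n$ tends to $0$. By (3.8),
$$\frac{\rho_n(y_n+1-\rho_n)^2}{(1+s_n'+\rho_n)^2}\to0.$$
Since $\inf\rho_n>0$, this forces $\rho_n\to1$. Hence $b_n\to0$ and $a_n=b_n+d_n\to0$.

In (ii), $E_\rho0=0$ gives $\|R_nx_n\|\le\|x_n\|+|c_n|+|c_n'|\to0$. Thus the first coordinate of $S_nx_n$ is eventually zero, and $\rho_n/(2(1+s_n'+\rho_n)^2)\to1/8$. Now use (3.8). □

We first treat the implicit scheme.

**Theorem 3.1** *Let $0<\theta_t\le1$ with $\theta_t\to0$, and let $\lambda_t,\nu_t$ be bounded away from zero. The net* (3.2) *converges strongly to $\widetilde x$ for every admissible problem if and only if*
$$|d_t|+a_t^2+b_t^2=o(\theta_t)\quad(t\to0).\tag{3.9}$$

*Proof* Assume (3.9), so that $\chi_t=o(\theta_t)$. Apply (3.3) with $p=\widetilde x$ and $x=x_t$, and divide by $\theta_t$:
$$2\delta\|x_t-\widetilde x\|^2+\frac{\kappa\sigma_t(x_t)^2}{\theta_t}\le-2\langle D\widetilde x,x_t-\widetilde x\rangle+o(1)(1+\|x_t-\widetilde x\|^2).$$
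Hence $x_t$ is bounded for small $t$, and $\sigma_t(x_t)\to0$. Proposition 3.2 and (3.1) show that the right side has nonpositive upper limit. Therefore $x_t\to\widetilde x$.

Conversely, suppose that $x_t\to0$ in (T1)–(T3). By (3.7),
$$S_tx_t-x_t=\frac{\tau_t}{1-\tau_t}x_t=o(\theta_t).$$
In (T1) this says that $d_t=o(\theta_t)$. In (T2), Lemma 3.1 gives $a_t,b_t\to0$, then $y_t=0$ for small $t$, and finally $b_t^2=o(\theta_t)$. Since $a_t=b_t+d_t$, condition (3.9) follows. □

We turn to the explicit scheme. If $\sum\beta_n=\infty$, let $m(n)$ be the least $m$ with $\sum_{k=n}^m\beta_k\ge1$, and define the *window* $W_n=\{n,\dots,m(n)\}$. Thus $1\le\sum_{k\in W_n}\beta_k\le2$. Our conditions are:

- **(H1)** $\beta_n\to0$ and $\sum_n\beta_n=\infty$;
- **(H2)** $\sum_{k\in W_n}(\alpha_k\beta_k+a_k^2+b_k^2)\to0$;
- **(H3)** $\max_{l\in W_n}\big|\sum_{k=n}^ld_k\big|\to0$;
- **(H4)** for every $\varepsilon>0$ there is $K_\varepsilon<\infty$ such that $\{d_k\}$ has an $(\varepsilon,K_\varepsilon)$-decomposition (2.3) on every window $W_n$.

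The decomposition in (H4) may depend on $n$ and $\varepsilon$.

**Theorem 3.2** *If* (H1)–(H4) *hold, then for every admissible problem and every $x_1\in C$, the sequence* (1.2) *converges strongly to the solution $\widetilde x$ of* (3.1).

*Proof* By (H1) and (H2), $a_n,b_n\to0$ and $\bar\chi_n:=\sum_{k\in W_n}\chi_k\to0$. We consider only indices large enough for Proposition 3.1 to apply. Put $s_k=\|x_k-\widetilde x\|^2$, $\sigma_k=\sigma_k(x_k)$, and
$$Y_n=\Big(1+\max_{n\le k\le m(n)+1}s_k+\sum_{k\in W_n}\sigma_k^2\Big)^{1/2}.$$
With $J$ ranging over the subintervals of $W_n$, define seminorms on $H$ by
$$\Phi_n(w)=\max_J\Big|\sum_{k\in J}d_k\langle w,x_k-\widetilde x\rangle\Big|.$$

*Step 1. We show that $\sup_nY_n<\infty$.* By (3.4),
$$\sum_{k\in W_n}\|x_{k+1}-x_k\|^2\le KY_n^2.\tag{3.10}$$
Consequently $y_k=\langle w,x_k-\widetilde x\rangle$ satisfies $[y]_J+|y|_J\le K\|w\|Y_n$. Condition (H4) with $\varepsilon=1$ and Lemma 2.4 give
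$$\Phi_n(w)\le K\|w\|Y_n.\tag{3.11}$$
By (3.3), Lemma 2.5 applies on $W_n$ with $\omega_k=\kappa\sigma_k^2$ and
$$Z_n=2\Phi_n(g_{\widetilde x})+2\sum_{k\in W_n}\beta_k\max\{\langle-D\widetilde x,x_k-\widetilde x\rangle,0\}+K\bar\chi_nY_n^2.\tag{3.12}$$
Writing $\vartheta=1/(1+2\delta)$, we obtain
$$\max_{n\le k\le m(n)+1}s_k\le s_n+Z_n,\qquad s_{m(n)+1}\le\vartheta s_n+Z_n,\tag{3.13}$$
and $Y_n^2\le1+(1+1/\kappa)(s_n+Z_n)$.

By (3.11), $Z_n\le KY_n+K\bar\chi_nY_n^2$. Since $\bar\chi_n\to0$, the terms in $Y_n$ can be absorbed, and $Y_n^2\le K(1+s_n)$ for large $n$. Hence there is $n_0$ such that
$$Z_n\le K\sqrt{1+s_n}+K\bar\chi_n(1+s_n)\le\tfrac{1-\vartheta}2s_n+K,\quad n\ge n_0.$$
Set $n_{j+1}=m(n_j)+1$. Then $s_{n_{j+1}}\le\frac{1+\vartheta}2s_{n_j}+K$, so $s_{n_j}$ and $Y_{n_j}$ are bounded. The windows $W_{n_j}$ cover all $k\ge n_0$. Thus $\{s_n\}$ is bounded, and so is $\{Y_n\}$.

*Step 2. Let $\eta>0$, and let $w$ satisfy $\langle w,p-\widetilde x\rangle\le0$ for all $p\in\Omega$. We show that the number of $k\in W_n$ with $\langle w,x_k-\widetilde x\rangle>\eta$ is bounded in $n$.*

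There is $c>0$ such that $\sigma_k\ge c$ for all sufficiently large indices with this property. Otherwise a subsequence of the corresponding $x_k$ would converge weakly to a point $z$ with $\langle w,z-\widetilde x\rangle\ge\eta$, while $z\in\Omega$ by Proposition 3.2. The claim now follows from $\sum_{k\in W_n}\sigma_k^2\le K$.

By (3.1), we may take $w=-D\widetilde x$. Since $\beta_k\to0$, the middle term of (3.12) has upper limit at most $4\eta$ for every $\eta>0$. It therefore tends to $0$.

*Step 3. We show that $\Phi_n(w)\to0$ if $w\perp\Omega-\widetilde x$.* Fix $\varepsilon,\eta>0$. Let $y_k=\langle w,x_k-\widetilde x\rangle$, and let $\hat y_k$ be the projection of $y_k$ onto $[-\eta,\eta]$. Step 2, applied to $\pm w$, shows that $y_k\ne\hat y_k$ for a bounded number of indices in each window. As $d_k\to0$, we get
$$\sum_{k\in W_n}|d_k||y_k-\hat y_k|\to0.$$
Also $|\hat y|_J\le\eta$ and $[\hat y]_J\le[y]_J\le K$, where $K$ is independent of $\varepsilon$ and $\eta$. By (H4) and Lemma 2.4,
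$$\limsup_n\Phi_n(w)\le K\varepsilon+K_\varepsilon\eta.$$
Let $\eta\to0$, and then $\varepsilon\to0$.

*Step 4. We show that $\Phi_n(p-\widetilde x)\to0$ for $p\in\Omega$.* As in Opial's argument [16], we use
$$2\langle p-\widetilde x,x_k-\widetilde x\rangle=\|x_k-\widetilde x\|^2-\|x_k-p\|^2+\|p-\widetilde x\|^2.$$
By (H3), $\max_J|\sum_{k\in J}d_k|\to0$. It therefore suffices to prove that, for each $p\in\Omega$,
$$\max_J\Big|\sum_{k\in J}d_k\|x_k-p\|^2\Big|\to0.\tag{3.14}$$

Take a $(1,K_1)$-decomposition (2.3) on $W_n$, and put
$$y_k=\langle g_p,x_k-p\rangle,\qquad\psi_k=\|x_k-p\|^2-2h_ky_k\qquad(n\le k\le m(n)+1).$$
Then $|\psi_k|\le K$, and (3.3) gives
$$\psi_{k+1}-\psi_k\le2u_ky_k-2h_{k+1}(y_{k+1}-y_k)+K(\beta_k+\chi_k).$$
By (3.10) and the Cauchy–Schwarz inequality, the absolute values of the right sides have sum at most $K$ over $W_n$. Thus $\psi$ is bounded and has bounded positive variation, uniformly in $n$. It follows that $\sum_{k\in W_n}|\psi_{k+1}-\psi_k|\le K$. Summation by parts yields
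$$\max_J\Big|\sum_{k\in J}d_k\psi_k\Big|\le K\max_J\Big|\sum_{k\in J}d_k\Big|\to0.$$
Finally, $\sum_{k\in W_n}|d_kh_ky_k|\le K(\sum_{k\in W_n}d_k^2)^{1/2}\to0$ by (H2). This proves (3.14).

*Step 5. We show that $x_n\to\widetilde x$.* By (3.11) and Step 1, the set $\{w:\Phi_n(w)\to0\}$ is a closed linear subspace. It contains $\Omega-\widetilde x$ and its orthogonal complement, so it equals $H$. All three terms in (3.12) therefore tend to $0$. The second inequality in (3.13) gives $s_{n_j}\to0$, and the first then gives $s_n\to0$. □

The converse holds without any regularity assumption on the controls.

**Theorem 3.3** *Let $\alpha_n,\beta_n\in[0,1]$, and let $\lambda_n,\nu_n$ be bounded away from zero. If* (1.2) *converges strongly to $\widetilde x$ for every admissible problem and every $x_1\in C$, then* (H1)–(H4) *hold.*

*Proof* *Step 1. We prove* (H1) *and the condition on $\alpha_n$.* Use test problems with $C=H=\mathbf R$.

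With the default data and $x_1=1$, we have $x_{n+1}=\prod_{k\le n}(1-\tau_k)\to0$. Hence $\sum\beta_n=\infty$.

With $T\equiv1$, we have $\widetilde x=1$ and $x_{n+1}=(1-\tau_n)(x_n+1)/2$. Hence $\tau_n\to0$, and so $\beta_n\to0$.

With $T=I$ and $V\equiv1$, we have $x_{n+1}=(1-\tau_n)x_n+\alpha_n\beta_n\to0$. Summation gives
$$\sum_{k\in W_n}\alpha_k\beta_k\le4\sup_{k\ge n}|x_k|\to0.$$

*Step 2. We prove* (H2) *and* (H3). In (T1)–(T3), (3.7) gives
$$S_kx_k-x_k=x_{k+1}-x_k+\frac{\tau_k}{1-\tau_k}x_{k+1}.$$
Therefore
$$\max_{l\in W_n}\Big\|\sum_{k=n}^l(S_kx_k-x_k)\Big\|\le8\sup_{k\ge n}\|x_k\|\to0.\tag{3.15}$$
In (T1) this is (H3). In particular $d_n\to0$, and Lemma 3.1(i) gives $a_n,b_n\to0$.

In (T2) and (T3), Lemma 3.1(ii) shows that the first coordinate of $x_k$ is eventually zero. The second coordinate of $S_kx_k-x_k$ is then at least $c_k^2/9$. By (3.15), $\sum_{k\in W_n}(b_k^2+d_k^2)\to0$. Together with Step 1, this proves (H2).

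*Step 3. We set up the proof of* (H4). Suppose that (H4) fails for some $\varepsilon$, which we may take in $(0,1]$. By Lemma 2.4, for each $K$ there are $n$ and $y$ with
$$\sum_{k\in W_n}d_ky_k>\varepsilon[y]_{W_n}+K|y|_{W_n}.$$
This implies $\sum_{k\in W_n}|d_k|>K$, so $n\to\infty$ as $K\to\infty$. Scale $y$ so that the right side equals $\varepsilon$. We conclude that for every $\eta>0$ there are arbitrarily large $n$ and $y\in\mathbf R^{W_n}$ such that
$$\sum_{k\in W_n}d_ky_k>\varepsilon,\qquad[y]_{W_n}<1,\qquad|y|_{W_n}<\eta.\tag{3.16}$$

Let $C=H=\ell^2$, with orthonormal basis $e_0,e_1,\dots$. A *configuration* consists of continuous monotone mappings $M^\pm:H\to H$ with $M^\pm0=0$ and numbers $r_k^\pm\ge1$. It defines a test problem by
$$F_1\equiv-\frac{e_0}\lambda,\quad F_2\equiv\frac{e_0}\nu,\quad\Theta_1(x,y)=\langle M^+x,y-x\rangle,\quad T=I-M^-,\quad r_{1,k}=r_k^+,\quad r_k=r_k^-.$$
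This problem is admissible with $\mu_1=\infty$, and $\widetilde x=0$. Its *orbit* is
$$x_1=0,\qquad x_{k+1}=(1-\tau_k)(I+r_k^-M^-)^{-1}(I+r_k^+M^+)^{-1}(x_k+d_ke_0).\tag{3.17}$$
By hypothesis, every orbit tends to $0$.

If $M,M'$ are continuous and monotone on $H$ and $z=(I+M)^{-1}x$, then $z=(I+M')^{-1}(x+M'z-Mz)$. Hence
$$\|(I+M')^{-1}x'-z\|\le\|x'-x\|+\|M'z-Mz\|.\tag{3.18}$$
Thus any finite part of a recursion of the form (3.17), including the outputs of both resolvents, is continuous under pointwise convergence of the monotone operators used in its steps.

Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{e_0,e_j\}$, $j\ge1$. Identify this plane with $\mathbf C$, and set $L_{j,\omega}^\pm=L_\omega^\pm P_j$. These mappings are continuous and monotone on $H$.

Put $c=\varepsilon/10$. We shall construct inductively numbers $0<\omega_j\le2^{-j}$, indices $1=k_0<k_1<\cdots$, and configurations such that at stage $j$
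$$M_j^\pm=\sum_{i=1}^j\omega_iL_{i,\omega_i}^\pm,\qquad r_k^\pm=1\ \ (k\ge k_j),\qquad\|x_{k_i}\|>c\ \ (1\le i\le j).\tag{3.19}$$
The parameters $r_k^\pm$ with $k<k_j$ will not be changed at later stages. At stage $0$, take $M_0^\pm=0$ and $r_k^\pm=1$. The construction is a gliding hump argument. It uses projections onto slowly turning lines, a device familiar from products of projections [17].

*Step 4. We construct a model orbit on one window.* Suppose that stage $j-1$ is complete, with orbit $\bar x_k\to0$. Choose $0<\eta<c$ with $3\eta<\omega_i$ for $1\le i<j$. Choose $n>k_{j-1}$ and $y$ as in (3.16), with $n$ so large that $\|\bar x_n\|<\eta$ and $|d_k|<\eta$ for $k\ge n$.

For $k\in W_n$ define
$$v_k=y_ke_0+\sqrt{1-y_k^2}\,e_j,\qquad\Pi_kx=x-P_jx+\langle x,v_k\rangle v_k,$$
and, starting from $z_n=\bar x_n$,
$$z_k'=z_k+d_ke_0,\qquad z_{k+1}=(1-\tau_k)\Pi_kz_k'.$$

The vector $z_k'$ depends only on the $y_i$ with $i<k$. If $P_jz_k'\ne0$, at most one value of $y_k\in(-1,1)$ makes $v_k$ orthogonal to it. Since the inequalities (3.16) are strict, we may perturb $y_n,y_{n+1},\dots$ in turn so as to avoid these values. Then there are real numbers $t_k$ with
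$$\Pi_kz_k'=(I+t_k\mathrm iP_j)^{-1}z_k'.\tag{3.20}$$
Indeed, if $P_jz_k'=(u+\mathrm iu')v_k$ with $u,u'$ real and $u\ne0$, take $t_k=u'/u$. If $P_jz_k'=0$, take $t_k=0$.

Put $\xi_n=\langle z_n,v_n\rangle$ and $\xi_{k+1}=(1-\tau_k)\langle z_k',v_k\rangle$, so that $P_jz_{k+1}=\xi_{k+1}v_k$. Let $\pi_n=0$ and $\pi_k=1-\langle v_{k-1},v_k\rangle$ for $k>n$. Since $|y|_{W_n}<1/10$, we have $0\le\pi_k\le(y_k-y_{k-1})^2$ for $k>n$, and so $\sum_{k\in W_n}\pi_k\le1$. The recursion gives
$$\frac{\xi_{k+1}}{1-\tau_k}=\langle z_k',v_k\rangle=(1-\pi_k)\xi_k+d_ky_k.\tag{3.21}$$
Summing and using (3.7), we get
$$\varepsilon<\sum_{k\in W_n}\Big(\xi_{k+1}-\xi_k+\frac{\tau_k}{1-\tau_k}\xi_{k+1}+\pi_k\xi_k\Big)\le9\max_{n\le k\le m(n)+1}|\xi_k|.$$
Hence there is a first index $k_j\in\{n,\dots,m(n)+1\}$ with $|\xi_{k_j}|>c$. Since $|\xi_n|<\eta$, we have $k_j>n$, and $\|z_{k_j}\|>c$.

Let $n\le k<k_j$. By (3.21), $|\langle z_k',v_k\rangle|\le c+\eta^2\le1$. Thus the $e_0$-coordinates of $\Pi_kz_k'$ and $z_{k+1}$ have modulus at most $\eta$, and that of $z_k'$ has modulus at most $2\eta$. For $1\le i<j$, the $e_i$-coordinates change only by the factors $1-\tau_k$, so their moduli stay below $\eta$. Consequently $z_k'$ and $\Pi_kz_k'$ lie in the open set
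$$O=\{x:\|P_ix\|<\omega_i\text{ for }1\le i<j\},$$
on which $M_{j-1}^\pm$ vanish.

*Step 5. We complete the induction and pass to the limit.* Put $t_k^\pm=\max\{\pm t_k,0\}$. For $\omega>0$ consider the configuration
$$M^\pm=M_{j-1}^\pm+\omega L_{j,\omega}^\pm,\qquad r_k^\pm=1+t_k^\pm/\omega\quad(n\le k<k_j),$$
with all other $r_k^\pm$ as at stage $j-1$. For $n\le k<k_j$,
$$r_k^\pm M^\pm=r_k^\pm M_{j-1}^\pm+(\omega+t_k^\pm)L_{j,\omega}^\pm.\tag{3.22}$$

Form an auxiliary orbit by omitting the first summand of (3.22) at these steps. As $\omega\to0$, its operators at the steps $k<n$ converge pointwise to those of stage $j-1$. At the steps $n\le k<k_j$ they converge pointwise to $\pm t_k^\pm\mathrm iP_j$, by Lemma 2.6. At least one of $t_k^+,t_k^-$ is zero. Hence, by (3.18) and (3.20), the auxiliary orbit converges to $\bar x_k$ for $k\le n$ and to $z_k$ for $n\le k\le k_j$. Moreover, each resolvent output at a step $n\le k<k_j$ converges to $z_k'$ or to $\Pi_kz_k'$.

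For small $\omega$, all these outputs lie in $O$, where the omitted summand vanishes. They therefore solve the resolvent equations for the full operators (3.22). By uniqueness, the auxiliary orbit is the true orbit up to index $k_j$. A sufficiently small $\omega=\omega_j\le2^{-j}$ now gives all the strict inequalities in (3.19). This completes the induction.

The series $M^\pm=\sum_{i\ge1}\omega_iL^\pm_{i,\omega_i}$ converge uniformly on bounded sets, and each $r_k^\pm$ is eventually independent of the stage. We thus obtain a limiting configuration. By (3.18), its orbit satisfies $\|x_{k_i}\|\ge c$ for all $i\ge1$. This contradicts $x_k\to0$ and proves (H4). □

Two consequences are convenient in practice.

**Corollary 3.1** *Condition* (H1) *together with*
$$\sum_{k\in W_n}(\alpha_k\beta_k+|d_k|+a_k^2+b_k^2)\to0\tag{3.23}$$
*implies that $x_n\to\widetilde x$ for every admissible problem and every $x_1\in C$. If $d_n$ is eventually nonnegative or eventually nonpositive, these conditions are also necessary, even if only problems with $\dim H\le2$ and $r_n=r_{i,n}=1$ are considered.*

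*Proof* Condition (3.23) gives (H2), (H3), and (H4) with $h=0$. Conversely, Steps 1 and 2 of the preceding proof use only the indicated problems. For $d_n$ of constant sign, (H3) gives $\sum_{k\in W_n}|d_k|\to0$. □

**Corollary 3.2** *Assume* (H1), *$\alpha_n\to0$ and $a_n^2+b_n^2=o(\beta_n)$. Suppose that*
$$d_n=h_{n+1}-h_n+u_n+u_n',\qquad h_n^2=o(\beta_n),\quad u_n=o(\beta_n),\quad\sum_n|u_n'|<\infty.$$
*Then $x_n\to\widetilde x$ for every admissible problem and every $x_1\in C$.*

*Proof* Condition (H2) is immediate. Both $\sum_{k=n}^{m(n)+1}h_k^2$ and $\sum_{k\in W_n}|u_k+u_k'|$ tend to $0$. This gives (H3) and, for each $\varepsilon$, the decomposition in (H4) on all but finitely many windows. On the remaining windows use the decomposition with $h=0$. □

**Remark 3.1** These results compare with [3, Theorems 3.2 and 3.3] and the other work cited above as follows.

(i) All the variation conditions in (C3)–(C7) of [3] are removed, and $\alpha_n\to0$ is weakened to an averaged condition. By Theorem 3.3, conditions (H1)–(H4) cannot be weakened for the class of admissible problems.

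(ii) The operator $A$ may be nonlinear, and $\bar\gamma<2$ is not required. The mapping $G$ need not be monotone, and no inequality links $\gamma,\mu$ to the constants of $V,G$. Restrictions (B1) and (B2) of [3] are not needed.

(iii) The usual error criteria [8, 9] admit deviations $a_n,b_n$ that are summable or $o(\beta_n)$. Corollary 3.2 admits deviations $o(\sqrt{\beta_n})$ when the ratio $\lambda_n/\nu_n$ is exact, or when its error cancels in the stated sense.

(iv) Suppose that, for a particular problem, $\lambda_n\to\lambda$, $\nu_n\to\nu$ and $\Omega\subset\operatorname{Fix}(R_n)$ for all $n$, as the proof in [3] requires. Applying (3.5) with $(\lambda_n,\nu_n)$ in the role of $(\lambda,\nu)$ removes its last two terms. The proof of Theorem 3.2 then works with $a_n,b_n,d_n$ replaced by $0$ in (3.3). Hence (H1) and $\sum_{k\in W_n}\alpha_k\beta_k\to0$ suffice for that problem. This common fixed point case is close to the results of [4–6].

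(v) The proof that (H4) is necessary uses $H=\ell^2$ and the freedom to choose $r_n$ and $r_{1,n}$ unbounded when $B_1=0$. We do not claim that (H4) is necessary for the smaller classes with finite dimension or bounded resolvent parameters.

## 4 Numerical examples

In this section $\alpha_n=0$, and $p,q,s$ denote positive exponents.

**Example 4.1** Use (T1) with $\lambda=\nu=\nu_n=1$, $\lambda_n=1+d_n$, $\beta_n=2/(n+2)$ and $x_1=0$. Then $(n+2)x_{n+1}=(n+1)(x_n+d_n)$, so
$$x_n=\frac1{n+1}\sum_{k=1}^{n-1}(k+1)d_k.$$
For $d_n=(n+1)^{-p}$, all hypotheses of [3, Theorem 3.3] hold, with $\mu_1=1$, and the asserted limit is $0$. However, $x_n\to1$ if $p=1$, and $x_n\to\infty$ if $p<1$. Here $\operatorname{Fix}(R)=\mathbf R$ while $\operatorname{Fix}(R_n)=\emptyset$.

In contrast, $d_n=(-1)^n/(n+1)$ violates the bounded variation condition (C5) of [3] but satisfies (H1)–(H4). Table 1 lists values obtained from the formula above.

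**Table 1** Values of $x_n$, rounded to four decimal places

| $d_n$ | $n=10$ | $n=100$ | $n=1000$ | Limit |
|---|---|---|---|---|
| $1/(n+1)$ | 0.8182 | 0.9802 | 0.9980 | 1 |
| $(-1)^n/(n+1)$ | −0.0909 | −0.0099 | −0.0010 | 0 |

For the implicit scheme, (T1) gives $x_t=(1-\tau_t)d_t/\tau_t$. With $\theta_t=t/2$ and $d_t=\sqrt t$ this is unbounded as $t\to0$. Thus [3, Theorem 3.2] also fails as stated.

**Example 4.2** Let $\beta_n=n^{-s}$ with $s\le1$, and let $\lambda_n=\lambda(1+n^{-p})$. The window $W_n$ contains on the order of $n^s$ indices, all comparable to $n$. Corollary 3.1 gives the following exact ranges for convergence on all admissible problems:

- if $\nu_n=\nu$, the condition is $p>s$;
- if $\nu_n=\nu(1+n^{-p})$, the condition is $p>s/2$.

**Example 4.3** Let $\beta_n=1/n$, $\nu_n=\nu$ and $\lambda_n=\lambda(1+\frac12n^{-p}\cos n^q)$, where $0<q<1$. Then (1.2) converges to $\widetilde x$ for every admissible problem and every initial point if and only if
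$$p\ge1\quad\text{or}\quad p+q>\tfrac32.$$

To see this, note that $m(n)/n\to\mathrm e$. The Kusmin–Landau inequality [18, Theorem 2.1] states that $\sum_{k\in J}\exp(2\pi\mathrm i\phi(k))=O(1/\eta)$ if $\phi'$ is continuous and monotone and stays at distance at least $\eta$ from the integers. Hence the sums of $\cos k^q$ and of $\cos2k^q$ over subintervals of $W_n$ are $O(n^{1-q})$. Summation by parts gives
$$h_l:=\sum_{k=n}^{l-1}d_k=O(n^{1-p-q}),\quad n\le l\le m(n)+1.$$
Thus (H3) holds when $p+q>1$, and (H2) holds when $p>1/2$. Both inequalities are true in the stated range. If $p\ge1$, then $\sum_{k\in W_n}|d_k|$ is bounded, so (H4) holds. If $p+q>3/2$, then $\sum_lh_l^2=O(n^{3-2p-2q})\to0$, and again (H4) holds.

If $p<1$ and $p+q\le3/2$, take $y_k=n^{p-1}\cos k^q$ on $W_n$. Then
$$\liminf_n\sum_{k\in W_n}d_ky_k>0,\qquad|y|_{W_n}\to0,\qquad[y]_{W_n}^2=O(n^{2p-2}+n^{2p+2q-3})=O(1).$$
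By Lemma 2.4, (H4) fails, and Theorem 3.3 applies.

In particular, for $p=3/4$ and $q=1/2$, conditions (H1)–(H3) hold and $\{\lambda_n\}$ has bounded variation, yet convergence fails for some admissible problem.

## 5 Application

Let $f_1,f_2:H\to\mathbf R$ be convex and continuously differentiable, and consider the coupled minimization problem
$$\min_{(x,y)\in C\times C}\ \lambda f_1(x)+\nu f_2(y)+\tfrac12\|x-y\|^2.\tag{5.1}$$
Let $\varphi_1,\dots,\varphi_N:C\to\mathbf R$ be convex and lower semicontinuous. Denote by $\Omega_0$ the set of first components of solutions of (5.1) that also minimize every $\varphi_i$ over $C$.

**Theorem 5.1** *Suppose that $\Omega_0\ne\emptyset$ and that $\Psi:H\to\mathbf R$ is strongly convex with Lipschitzian gradient. Form $R_n$ and $\Delta_n^N$ with $F_1=\nabla f_1$, $F_2=\nabla f_2$, $\Theta_i=0$, $B_i=0$ and $\inf_nr_{i,n}>0$. If* (H1)–(H4) *hold with $\alpha_n=0$, then*
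$$x_{n+1}=P_C(I-\beta_n\nabla\Psi)\Delta_n^NR_nx_n,\qquad x_1\in C,$$
*converges strongly to the minimizer $\widetilde x$ of $\Psi$ on $\Omega_0$. The pairs $(x_n,F_{2,\nu_n}x_n)$ converge strongly to a solution of* (5.1).

*Proof* System (1.1) is the necessary and sufficient optimality condition for (5.1). Take $T=I$ and $A=I+\nabla\Psi$. Then $\Omega=\Omega_0$, and (3.1) characterizes the minimizer of $\Psi$ on this set. Theorem 3.2 gives $x_n\to\widetilde x$. Nonexpansiveness and (2.2) give $F_{2,\nu_n}x_n\to F_{2,\nu}\widetilde x$. □

## 6 Conclusions

The constants $\lambda,\nu$ are part of the system (1.1), so varying them during the iteration perturbs the problem itself. An error in their ratio acts to first order, while a common rescaling acts only to second order. For resolvent parameters bounded away from zero, conditions (H1)–(H4) characterize strong convergence of the explicit method to the prescribed solution on all admissible problems. Condition (3.9) does the same for the implicit method with $\theta_t\to0$. If the resolvent parameters are also required to be bounded above, our conditions remain sufficient, and they remain exact when $d_n$ has constant sign. The exact explicit criterion for oscillating $d_n$ in that smaller class is left open.

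## References

1. Ceng, L.C., Wang, C.Y., Yao, J.C.: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375–390 (2008)
2. Jung, J.S.: Strong convergence of some iterative algorithms for a general system of variational inequalities. J. Nonlinear Sci. Appl. **10**, 3887–3902 (2017)
3. Wang, Q.W., Guan, J.L., Ceng, L.C., Hu, B.: General iterative methods for systems of variational inequalities with the constraints of generalized mixed equilibria and fixed point problem of pseudocontractions. J. Inequal. Appl. **2018**, 315 (2018)
4. Maingé, P.E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
5. Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
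6. Aoyama, K., Kimura, Y.: A note on the hybrid steepest descent methods. arXiv:1101.0881 (2011)
7. Sulaver, E.: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
8. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
9. Boikanyo, O.A., Moroşanu, G.: A proximal point algorithm converging strongly for general errors. Optim. Lett. **4**, 635–641 (2010)
10. Atenas, F., Bauschke, H.H., Dao, M.N., Tam, M.K.: Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428 (2025)
11. Kushner, H.J., Clark, D.S.: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer, New York (1978)
12. Wang, I.J., Chong, E.K.P., Kulkarni, S.R.: Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. Adv. Appl. Probab. **28**, 784–801 (1996)
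13. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
14. Goebel, K., Kirk, W.A.: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
15. Bauschke, H.H., Combettes, P.L., Reich, S.: The asymptotic behavior of the composition of two resolvents. Nonlinear Anal. **60**, 283–301 (2005)
16. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
17. Kopecká, E., Paszkiewicz, A.: Strange products of projections. Isr. J. Math. **219**, 271–286 (2017)
18. Graham, S.W., Kolesnik, G.: Van der Corput's Method of Exponential Sums. Cambridge University Press, Cambridge (1991)
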